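# The sharp rate for the marginals of the Sinkhorn algorithm in $L\log L$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clason, Lorenz, Mahler, and Wirth identified $L\log L$ as the exact class of marginals for which entropically regularized transport on compact sets is solvable, and they asked for a convergence analysis of the Sinkhorn algorithm in Orlicz spaces. We determine the worst-case rate at which the marginal constraints are met in $L\log L$. Let the cost be continuous, and let $\kappa\ge1$ bound its oscillation divided by the regularization parameter. We first show that after $n\ge C\kappa$ iterations, the logarithm of the ratio between the current and the prescribed marginal is sub-Gaussian at scale $\kappa/n$. It is also bounded everywhere by $C\kappa^{3/2}/n$, where $C$ is universal. For $n\ge C\kappa^{3/2}$, this gives the relative error $O(\kappa^{3/2}/n)$ in every Orlicz norm. For large $\kappa$ and $\kappa\le n\le e^{\kappa/100}$, we then construct problems on the unit interval whose relative error in $L\log L$ is at least of order $\kappa^{3/2}/n$. Hence the rate $\kappa/n$ known in $L^1$ does not extend to $L\log L$, and the exponent $3/2$ is optimal.

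## 1 Introduction

Let $\Omega_1,\Omega_2$ be compact subsets of Euclidean spaces carrying probability measures $\mu,\nu$. Let $c$ be a continuous cost on $\Omega_1\times\Omega_2$, and let $\gamma>0$. Entropic regularization of optimal transport consists in minimizing
$$
\int c\,\mathrm d\pi+\gamma\int\pi(\log\pi-1)\,\mathrm d(x_1,x_2)\tag{P}
$$
over the densities $\pi$ with marginals $\mu$ and $\nu$. Clason, Lorenz, Mahler, and Wirth [6, Thm. 3.3] proved that (P) has a solution $\bar\pi$ exactly when both marginals have densities in $L\log L$. They derived the Sinkhorn algorithm from the optimality system and left open its analysis in the Orlicz spaces belonging to the problem [6, Sec. 6].

For fixed $\gamma$, convergence in $L\log L$ follows from the classical contraction in Hilbert's metric. The resulting iteration bound is exponential in $1/\gamma$. In $L^1$, on the other hand, $O(1/(\gamma\varepsilon))$ iterations reduce the marginal error to $\varepsilon$. This work asks how much of the second estimate survives in $L\log L$. The difficulty is that all the entropy of a marginal may sit on a set of arbitrarily small mass, which an $L^1$ estimate does not see.

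**Notation and problem statement.** We identify measures with their Lebesgue densities and assume throughout that $\mu,\nu\in L\log L$. For a Young function $\Phi$, the Luxemburg norm is
$$
\|u\|_\Phi=\inf\Big\{t>0:\int\Phi(|u|/t)\,\mathrm dx\le1\Big\}.
$$
The space $L\log L$ corresponds to $\Phi_{\log}(t)=t\log^+t$. A norm without subscript is that of $L^2(\Omega_1,\mathrm d\mu)$. We write $u_+=\max(u,0)$ and $\operatorname{osc}u=\max u-\min u$. The letters $C,C_1,C_2,\dots$ denote universal constants. We set $k=e^{-c/\gamma}$ and fix a number
$$
\kappa\ge\max\{1,\operatorname{osc}(c)/\gamma\}.
$$

Starting from a nonzero function $0\le b_0\in L^1(\Omega_2)$, the Sinkhorn algorithm computes
$$
a_n=\frac{\mu}{\int k\,b_n\,\mathrm dx_2},\qquad b_{n+1}=\frac{\nu}{\int k\,a_n\,\mathrm dx_1},\qquad n\ge0.\tag{S}
$$
The plan $a_nb_{n+1}k$ has second marginal $\nu$, and we call its first marginal $\mu_n$. The plan $a_{n+1}b_{n+1}k$ has first marginal $\mu$, and we call its second marginal $\nu_n$. We will show that
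$$
\|\mu_n-\mu\|_{\Phi_{\log}}\le C\,\frac{\kappa^{3/2}}{n}\,\|\mu\|_{\Phi_{\log}}\qquad\text{for }n\ge C\kappa^{3/2}.
$$
For large $\kappa$ and $n\le e^{\kappa/100}$, this is optimal up to the constant. The data in the lower bound depend on $\kappa$ and $n$. The upper bound comes from a pointwise estimate of $\mu_n/\mu$ that requires no lower or upper bounds on the densities.

**Related work.** Linear convergence in Hilbert's metric is shown in [9] for matrices and in [4] for continuous kernels. It controls $\mu_n/\mu$ pointwise, but with a contraction factor of the form $1-e^{-\Theta(\kappa)}$.

Bounds that are polynomial in $\kappa$ are known for averaged errors; see [2, 3, 13]. For general bounded costs, the $L^1$ marginal error is $O(\kappa/n)$ and the relative entropy of the marginals is $O(\kappa^2/n^2)$. These results are due to Dvurechensky, Gasnikov, and Kroshnin [8] and to Ghosal and Nutz [11], and they are the closest to ours. Wang [16] recently obtained the order $1/n$ in $\ell^1$ for asymptotically scalable matrices with zero entries. Faster convergence holds under additional structure, such as convexity properties of the data [5, 7] or conditions on the distribution of the matrix entries [12].

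Passing from an averaged estimate to a pointwise one costs a negative power of the smallest atom of $\mu$, and so gives nothing in the continuous case. We are not aware of an earlier pointwise or $L\log L$ estimate that is polynomial in $\kappa$ and uniform over all continuous costs and all marginals, nor of a corresponding lower bound.

Our upper bound has a linear model. Symmetric Markov semigroups are analytic on $L^p$ for $1<p<\infty$ by a theorem of Stein [15]. The sector found by Liskevich and Perelmuter [14] gives $\|\partial_tu(t)\|_p\le C\sqrt p\,\|u(0)\|_p/t$ for $p\ge2$, which is a sub-Gaussian estimate when $u(0)$ is bounded. The Sinkhorn map is nonlinear, and we use an argument on level sets in the spirit of De Giorgi instead. Other borrowed devices are credited where they occur.

**Organization.** Section 2 collects the standard properties of the iteration. Section 3 proves a dissipation inequality for the part of $\mu_n/\mu$ above a given level. Section 4 turns it into the upper bounds (Theorem 4.4). Section 5 contains the matching example (Theorem 5.1). It also shows that the plans, unlike their marginals, can need exponentially many iterations in $L\log L$.

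## 2 Review of the Sinkhorn iteration

Write $a_n=\mu e^{-f_n}$ and $b_{n+1}=\nu e^{-g_n}$. Then (S) becomes a recursion for continuous functions:
$$
f_0=\log\int k\,b_0\,\mathrm dx_2,\qquad g_n=\log\int ke^{-f_n}\,\mathrm d\mu,\qquad f_{n+1}=\log\int ke^{-g_n}\,\mathrm d\nu .
$$
We denote the map $f_n\mapsto f_{n+1}$ on $\mathcal C(\Omega_1)$ by $T$. It preserves order and commutes with the addition of constants, so it is nonexpansive in the supremum norm. For $f\in\mathcal C(\Omega_1)$, let
$$
p_f=\frac{ke^{-f}}{\int ke^{-f}\,\mathrm d\mu},\qquad r_f=\int p_f\,\mathrm d\nu=e^{Tf-f}.
$$
Thus $\int p_f\,\mathrm d\mu=1$ for every $x_2$, and $\int r_f\,\mathrm d\mu=1$. We have $\mu_n=r_n\mu$ and $\nu_n=s_n\nu$, where
$$
r_n=e^{f_{n+1}-f_n},\qquad s_n=e^{g_{n+1}-g_n}.
$$
Exchanging the two spaces and starting from $a_0$ replaces the pair $(r_n,s_n)$ by $(s_n,r_{n+1})$. This is what we mean by symmetry below.

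From now on, $R:=2\kappa$.

**Lemma 2.1.** *For all $m,n\ge0$, we have $|f_n-f_m|\le R$ and $p_{f_n}\le e^{2\kappa}$.*

*Proof.* By [6, Thms. 4.6 and 4.8], the solution of (P) has the form $\bar\pi=\bar a(x_1)\bar b(x_2)k$ with $\bar a,\bar b\ge0$. Its marginal constraints say that $\bar f=\log\int k\bar b\,\mathrm dx_2$ is a fixed point of $T$.

Since $\operatorname{osc}\log k\le\kappa$, the functions $\bar f$ and $f_n$ have oscillation at most $\kappa$. This gives the bound on $p_{f_n}$. After adding a constant to $\bar f$, we have $\|f_0-\bar f\|_\infty\le\kappa$. Nonexpansiveness yields $\|f_n-\bar f\|_\infty\le\kappa$ for all $n$. ∎

The next lemma contains the data processing argument behind the monotonicity of the marginal entropies; compare [13] and [11, Lem. 4.1].

**Lemma 2.2.** *For $n\ge0$, $\lambda>0$, and convex $\Theta:(0,\infty)\to\mathbb R$,*
$$
\max r_{n+1}\le\max(1/s_n)\le\max r_n,\tag{2.1}
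$$
$$
\max(1/s_n)\le e^\lambda+e^{2\kappa}\int(r_n-e^\lambda)_+\,\mathrm d\mu,\tag{2.2}
$$
$$
\int\Theta(r_{n+1})\,\mathrm d\mu\le\int\Theta(1/s_n)\,s_n\,\mathrm d\nu\le\int\Theta(r_n)\,\mathrm d\mu.\tag{2.3}
$$

*Proof.* Let $q=ke^{-f_{n+1}-g_n}=s_np_{f_{n+1}}$. Then $\int q\,\mathrm d\nu=1$, $\int q\,\mathrm d\mu=s_n$, and
$$
r_{n+1}=\int\frac1{s_n}\,q\,\mathrm d\nu,\qquad\frac1{s_n}=\int r_n\,p_{f_{n+1}}\,\mathrm d\mu .
$$
Both right-hand sides are averages. This gives (2.1) and, by Jensen's inequality, (2.3). For (2.2), insert $r_n\le e^\lambda+(r_n-e^\lambda)_+$ into the second identity and use Lemma 2.1. ∎

## 3 Dissipation above a level

For $\lambda>0$, put $T_\lambda f=Tf-\lambda$. We call $w$ a *supersolution* if $T_\lambda w\le w$, that is, if $r_w\le e^\lambda$. We measure violations of this inequality with
$$
\rho(d)=e^d-1-d\ge d^2/2,\qquad d\ge0 .
$$
The following estimate bounds all future violations by the decrease of a squared distance during one step.

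**Proposition 3.1 (dissipation).** *Let $w,f\in\mathcal C(\Omega_1)$ satisfy $T_\lambda w\le w\le f$. Then*
$$
\sum_{j=0}^\infty\int\rho\big((T_\lambda^{j+1}f-T_\lambda^jf)_+\big)\,\mathrm d\mu\le\|f-w\|^2-\|(T_\lambda f-w)_+\|^2 .
$$

*Proof.* We show that the quantity
$$
G(f)=\sup_{0\le\varphi\in\mathcal C(\Omega_1)}\Big\{-e^{-\lambda}\int\log\Big(\int e^{-\varphi}p_f\,\mathrm d\mu\Big)\mathrm d\nu-\int\varphi\,\mathrm d\mu\Big\}
$$
lies between the two sides. The choice $\varphi=0$ shows that $G\ge0$.

*Step 1: the lower bound for $G$.* By telescoping, it suffices to prove for every continuous $f$ that
$$
G(f)\ge G(T_\lambda f)+\int\rho(d)\,\mathrm d\mu,\qquad d=(T_\lambda f-f)_+=(\log r_f-\lambda)_+ .\tag{3.1}
$$
Let $q=p_f/r_f$, so that $\int q\,\mathrm d\nu=1$ and $p_{T_\lambda f}=q/\int q\,\mathrm d\mu$. Given $\varphi\ge0$, define
$$
\psi=-\log\int e^{-\varphi}p_{T_\lambda f}\,\mathrm d\mu\ge0,\qquad\chi=\log\int e^\psi q\,\mathrm d\nu\ge0 .
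$$
Then $e^\psi\int e^{-\varphi}q\,\mathrm d\mu=\int q\,\mathrm d\mu$. Integrating against $\nu$ gives $\int e^{\chi-\varphi}\,\mathrm d\mu=1$. By Jensen's inequality, $\int\chi\,\mathrm d\mu\le\int\varphi\,\mathrm d\mu$.

We use $\chi+d$ as a competitor for $G(f)$. The inequality $-\log t\ge\psi+1-e^\psi t$ gives
$$
\begin{aligned}
-\int\log\Big(\int e^{-\chi-d}p_f\,\mathrm d\mu\Big)\mathrm d\nu
&\ge\int\psi\,\mathrm d\nu+1-\int e^{-d}r_f\,\mathrm d\mu\\
&=\int\psi\,\mathrm d\nu+e^\lambda\int(e^d-1)\,\mathrm d\mu .
\end{aligned}
$$
The equality uses $\int r_f\,\mathrm d\mu=1$ and $r_f=e^{\lambda+d}$ on $\{d>0\}$. Therefore
$$
G(f)\ge e^{-\lambda}\int\psi\,\mathrm d\nu-\int\varphi\,\mathrm d\mu+\int\rho(d)\,\mathrm d\mu .
$$
Taking the supremum over $\varphi$ proves (3.1).

*Step 2: comparison with $w$.* For $\varphi\ge0$, Jensen's inequality gives
$$
-\log\int e^{-\varphi}p_f\,\mathrm d\mu\le\int\Big(\varphi+\log\frac{p_w}{p_f}\Big)p_w\,\mathrm d\mu .
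$$
We integrate against $\nu$ and use $r_w\le e^\lambda$. Adding the nonnegative relative entropy of $p_f$ with respect to $p_w$, we obtain
$$
e^\lambda G(f)\le\mathcal J:=\iint(p_w-p_f)\log\frac{p_w}{p_f}\,\mathrm d\mu\,\mathrm d\nu .
$$

Set $z=f-w\ge0$ and $z'=Tf-Tw\ge0$. The function $\log(p_w/p_f)-z$ depends only on $x_2$. Hence $\mathcal J=\int(r_w-r_f)z\,\mathrm d\mu$. The joint convexity of $(s,t)\mapsto(s-t)\log(s/t)$ also gives
$$
\mathcal J\ge\int(r_w-r_f)\log\frac{r_w}{r_f}\,\mathrm d\mu=\int(r_w-r_f)(z-z')\,\mathrm d\mu .
$$
It follows that $\int(r_w-r_f)z'\,\mathrm d\mu\ge0$. With $\delta=T_\lambda w-w\le0$, we conclude that
$$
G(f)\le e^{-\lambda}\int(r_w-r_f)(z+z')\,\mathrm d\mu=\int e^\delta(1-e^{z'-z})(z+z')\,\mathrm d\mu .
$$

*Step 3: a pointwise inequality.* Let $\hat z=(T_\lambda f-w)_+=(z'+\delta)_+$, so that $0\le\hat z\le z'$. It remains to check that
$$
e^\delta(1-e^{z'-z})(z+z')\le z^2-\hat z^2 .
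$$
If $z'\le z$, the left-hand side is at most $z^2-z'^2\le z^2-\hat z^2$. If $\hat z\le z<z'$, the left-hand side is negative and the right-hand side is not. If $\hat z>z$, then $\hat z=z'+\delta$ and
$$
e^\delta(1-e^{z'-z})\le1-e^{\hat z-z}\le z-\hat z<0 .
$$
The claim then follows from $z+z'\ge z+\hat z$. ∎

We obtain supersolutions from the past of the iteration. For integers $t\ge0$, let
$$
U_t=f_t-\lambda t,\qquad W_t=\min_{0\le s\le t}U_s,\qquad z_t^\lambda=U_t-W_t=\max_{0\le s\le t}\big[f_t-f_s-\lambda(t-s)\big].
$$
Taking minima along an orbit is a standard device in nonlinear Perron–Frobenius theory; see [10]. The function $z_t^\lambda$ takes values in $[0,R]$ and is nonincreasing in $\lambda$. For $\theta\ge0$, define
$$
M_t(\lambda,\theta)=\|(z_t^\lambda-\theta)_+\|^2,\qquad d_t=(U_{t+1}-U_t)_+=(\log r_t-\lambda)_+ .
$$

**Corollary 3.2.** *Suppose that $\lambda(t+1)\ge R$. Then*
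$$
\sum_{j\ge t}\int\rho(d_j)\,\mathrm d\mu\le M_t(\lambda,0)-M_{t+1}(\lambda,0).\tag{3.2}
$$
*Moreover, for $\theta\ge0$ and integers $h\ge1$,*
$$
\big\|\big(U_{t+h}-\max(U_t,W_t+\theta)\big)_+\big\|^2\le2h\big(M_t(\lambda,\theta)-M_{t+1}(\lambda,\theta)\big).\tag{3.3}
$$
*In particular, $M_t(\lambda,\theta)$ is nonincreasing in this range of $t$.*

*Proof.* Lemma 2.1 gives $U_{t+1}\le U_0$. Hence
$$
T_\lambda W_t\le\min_{1\le s\le t+1}U_s\le W_t .
$$
We may therefore apply Proposition 3.1 to $w=W_t+\theta$ and $f=\max(U_t,w)$. Here $f-w=(z_t^\lambda-\theta)_+$ and
$$
(T_\lambda f-w)_+\ge(U_{t+1}-W_t-\theta)_+=(z_{t+1}^\lambda-\theta)_+ .
$$
For $\theta=0$ we have $f=U_t$, which gives (3.2). For general $\theta$, we have $U_{t+h}\le T_\lambda^hf$, and so
$$
(U_{t+h}-f)_+\le\sum_{j=0}^{h-1}(T_\lambda^{j+1}f-T_\lambda^jf)_+ .
$$
The Cauchy–Schwarz inequality and $d^2\le2\rho(d)$ yield (3.3). ∎

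## 4 Upper bounds in Orlicz norms

Inequality (3.3) controls the points at which $z^\lambda$ grows between the times $t$ and $t+h$. It says nothing about points at which $z^\lambda$ is large at both times. The next lemma handles these points by passing to the neighboring levels $\lambda\pm\eta$, where their combined excess is larger by $\eta h$.

**Lemma 4.1.** *Let $0<\eta<\lambda$, let $h\ge1$ be an integer, and suppose that $(\lambda-\eta)(t+1)\ge R$.*

*(i) If $\theta_1,\theta_2\ge0$ satisfy $\theta_1\le\theta-\eta h$ and $\theta_1+\theta_2\le2\theta+\eta h$, then*
$$
M_{t+2h}(\lambda,\theta)\le\tfrac45M_t(\lambda,\theta)+2\max\{M_t(\lambda+\eta,\theta_1),M_t(\lambda-\eta,\theta_2)\}.
$$

*(ii) We have*
$$
M_{t+2h}(\lambda,0)\le\tfrac45M_t(\lambda,0)+2M_t(\lambda-\eta,\eta h).
$$

*Proof.* Fix a point of $\Omega_1$, and choose $s\le t+h$ with $W_{t+h}=U_s$ at that point.

(i) If $s\ge t$, then $z^\lambda_{t+h}\le z^{\lambda+\eta}_{t+h}+\eta h$. Hence $(z_{t+h}^\lambda-\theta)_+\le(z_{t+h}^{\lambda+\eta}-\theta_1)_+$.

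If $s<t$, then $W_t=W_{t+h}=U_s$, and
$$
z_t^\lambda\le z_t^{\lambda+\eta}+\eta(t-s),\qquad z_{t+h}^\lambda\le z_{t+h}^{\lambda-\eta}-\eta(t+h-s).
$$
Adding these inequalities eliminates $s$ and gives
$$
\min(z_t^\lambda,z_{t+h}^\lambda)-\theta\le\tfrac12(z_t^{\lambda+\eta}-\theta_1)+\tfrac12(z_{t+h}^{\lambda-\eta}-\theta_2).
$$
Let $E$ be the function whose norm appears in (3.3). In the present case, $E=(z_{t+h}^\lambda-\max(z_t^\lambda,\theta))_+$. Consequently,
$$
(z_{t+h}^\lambda-\theta)_+=E+\big(\min(z_t^\lambda,z_{t+h}^\lambda)-\theta\big)_+ .
$$

In both cases,
$$
(z_{t+h}^\lambda-\theta)_+\le E+(z_{t+h}^{\lambda+\eta}-\theta_1)_++\tfrac12(z_t^{\lambda+\eta}-\theta_1)_++\tfrac12(z_{t+h}^{\lambda-\eta}-\theta_2)_+ .
$$
Write $M_t=M_t(\lambda,\theta)$, and let $M'_t$ be the maximum in the statement. Both sequences are nonincreasing from time $t$ on. Taking norms, using (3.3), and squaring, we get
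$$
M_{t+h}\le4h(M_t-M_{t+1})+8M'_t .\tag{4.1}
$$
Averaging (4.1) over the times $t,\dots,t+h-1$ gives
$$
M_{t+2h}\le4(M_t-M_{t+h})+8M_t'\le4(M_t-M_{t+2h})+8M'_t,
$$
which proves (i).

(ii) If $s\ge t$, then $z_{t+h}^\lambda\le d_t+\dots+d_{t+h-1}$. If $s<t$, then $z_{t+h}^\lambda\le(z_{t+h}^{\lambda-\eta}-\eta h)_+$. By (3.2) and the Cauchy–Schwarz inequality, (4.1) holds with $M_t=M_t(\lambda,0)$ and $M'_t=M_t(\lambda-\eta,\eta h)$. We conclude as before. ∎

We now apply these inequalities repeatedly along parabolas in the $(\lambda,\theta)$-plane.

**Lemma 4.2.** *Let $\lambda_0>0$ and $t_0=\lfloor2R/\lambda_0\rfloor$. For all integers $H\ge1$ and $n\ge t_0$,*
$$
M_n(\lambda_0,0)\le25R^2\exp\Big(5000\Big(\frac R{\lambda_0H}\Big)^2-\frac{n-t_0}{320H}\Big).
$$

*Proof.* For $\lambda\ge\lambda_0/2$ and $\theta\ge0$, set
$$
V(\lambda,\theta)=\max\Big\{1,\ R^{-2}\max_{t_0\le t\le n}e^{(t-t_0)/(320H)}M_t(\lambda,\theta)\Big\}.
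$$
This function is finite and nonincreasing in both arguments. It equals $1$ for $\theta\ge R$.

Consider either inequality of Lemma 4.1 with $h\le16H$ and $\lambda-\eta\ge\lambda_0/2$. Let $V$ be the value at the pair on its left-hand side, and let $V'$ be the largest value at the pairs in its last term. Times $t<t_0+2h$ contribute at most $e^{1/10}$ to $V$. Later times contribute at most
$$
e^{1/10}\big(\tfrac45V+2V'\big)\le0.9\,V+2.3\,V'.
$$
Hence
$$
V\le25\,V'.\tag{4.2}
$$

Let $\lambda\ge\lambda_0$. If $8\lambda H\ge R$, then part (ii) with $\eta=\lambda/2$ and $h=16H$ gives
$$
V(\lambda,0)\le25.\tag{4.3}
$$
Otherwise, put $B=16R/(\lambda H)>128$. We claim that
$$
V(\lambda,0)\le25^{\lceil3B^2\rceil}\,V(2\lambda,0).\tag{4.4}
$$

To prove this, let $\eta=\lambda/(2B)$ and $\delta=R/B^2$, so that $\eta H=8\delta$. We let the *state* $(i,y)$, with real $i$ and $y\ge0$, stand for the pair $(i\eta,\delta y^2)$. Its *height* is $i+\max(y,9)$.

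Consider a state with $y<B$ and height at least $2B+9$. Then $(i-1)\eta>\lambda/2$, so (4.2) is available. We show that it leads to a state whose height is larger by at least $1/B$.

* Suppose that $y\ge9$. Put $y_1=y-1+1/B$ and $y_2=y+1+1/B$. Then
$$
y_1^2\le(y-\tfrac12)^2\le y^2-8,\qquad y_1^2+y_2^2=2y^2+\frac{4y}B+\frac2{B^2}+2\le2y^2+8 .
$$
Part (i) with $h=H$ therefore leads to $(i+1,y_1)$ or $(i-1,y_2)$. In either case the height increases by at least $1/B$.

* Suppose that $y<9$. We bound $V(i\eta,\delta y^2)$ by $V(i\eta,0)$ and use part (ii) with $h=16H$. This leads to $(i-1,\sqrt{128})$, and the height increases by more than $1$.

Start from the state $(2B,0)$, which stands for $(\lambda,0)$, and make up to $\lceil3B^2\rceil$ moves. Each move costs a factor $25$. If we reach a state with $y\ge B$, we stop, because $V=1$ there. Otherwise the final height is at least $5B$. Then $i\ge4B$, that is, $i\eta\ge2\lambda$. In both cases (4.4) follows.

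Finally, apply (4.4) to $\lambda_0,2\lambda_0,4\lambda_0,\dots$ until (4.3) holds. The number $B$ is halved each time, starting from $B_0=16R/(\lambda_0H)$. Thus $V(\lambda_0,0)\le25^{1+6B_0^2}$. The assertion follows because $6\cdot16^2\log25<5000$. ∎

**Proposition 4.3.** *Let $n\ge R$, $\sigma\ge8$, and $\lambda=\sigma R/n$. Then*
$$
\int(r_n-e^\lambda)_+\,\mathrm d\mu\le C_1e^\lambda\,\frac Rn\,\exp\Big(-\frac{\min(n,\sigma^2)}{C_1}\Big).
$$
*The same bound holds for $\int(s_n-e^\lambda)_+\,\mathrm d\nu$.*

*Proof.* Let $m=\lceil n/2\rceil$ and $\sigma'=\lambda m/R\ge\sigma/2$. Then $t_0=\lfloor2R/\lambda\rfloor\le m/2$. Apply Lemma 4.2 at time $m$ with
$$
H=\lceil5000\cdot1280\,m/\sigma'^2\rceil .
$$
The positive term in the exponent is at most $m/(1280H)$, and the negative term is at most $-m/(640H)$. Hence
$$
M_m(\lambda,0)\le25R^2e^{-m/(1280H)}\le25R^2e^{-\min(n,\sigma^2)/C_2}.
$$

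The function $r\mapsto\rho((\log r-\lambda)_+)$ is convex. By (2.3), the sequence $Q_j=\int\rho(d_j)\,\mathrm d\mu$ is therefore nonincreasing. As in [11, Prop. 4.3], we sum over the second half of the iterations. By (3.2),
$$
\frac{n^2}8Q_n\le\sum_{t=m}^n\sum_{j=t}^nQ_j\le M_m(\lambda,0).
$$
Finally,
$$
\int(r_n-e^\lambda)_+\,\mathrm d\mu=e^\lambda\int\big(\rho(d_n)+d_n\big)\,\mathrm d\mu\le e^\lambda\big(Q_n+\sqrt{2Q_n}\big).
$$
Since $R/n\le1$, this proves the first bound. The second follows by symmetry. ∎

**Theorem 4.4 (upper bounds).** *There is a universal constant $C$ with the following property. Let $\mu,\nu\in L\log L$ be probability densities on compact sets, let $c$ be continuous, and let $\kappa\ge\max\{1,\operatorname{osc}(c)/\gamma\}$. For every initial value in (S) and every $n\ge C\kappa$,*
$$
\|\log r_n\|_\infty\le C\,\frac{\kappa^{3/2}}n\tag{4.5}
$$
*and*
$$
\int\exp\Big(\Big(\frac{n\log r_n}{C\kappa}\Big)^2\Big)\mathrm d\mu\le2.\tag{4.6}
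$$
*For $n\ge C\kappa^{3/2}$ and every Young function $\Phi$,*
$$
\|\mu_n-\mu\|_\Phi\le2C\,\frac{\kappa^{3/2}}n\,\|\mu\|_\Phi .\tag{4.7}
$$
*The corresponding estimates hold for $s_n$ and $\nu_n$.*

*Proof.* Fix a universal $L\ge8$ with $L^2\ge2C_1$, and let $n\ge L^2\kappa$. For $\sigma=L\sqrt\kappa$, the exponential factor in Proposition 4.3 is at most $e^{-2\kappa}$. By (2.1) and (2.2),
$$
\max r_{n+1}\le\max(1/s_n)\le e^{\sigma R/n}(1+C_1R/n).
$$
By symmetry, $\max(1/r_{n+1})$ satisfies the same bound. Therefore
$$
\|\log r_{n+1}\|_\infty\le C_3\kappa^{3/2}/n.\tag{4.8}
$$

Now let $\sigma\ge8$ be arbitrary, and put $\lambda=\sigma R/n\le\sigma$. Apply (2.3) to $\Theta(r)=(r-e^\lambda)_+$ and to $\Theta(r)=(1-e^\lambda r)_+$. This gives
$$
\begin{aligned}
(e^{2\lambda}-e^\lambda)\,\mu\{\log r_{n+1}>2\lambda\}&\le\int(r_n-e^\lambda)_+\,\mathrm d\mu,\\
(1-e^{-\lambda})\,\mu\{\log r_{n+1}<-2\lambda\}&\le\int(s_n-e^\lambda)_+\,\mathrm d\nu .
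\end{aligned}
$$
Both prefactors are at least $\lambda e^{-\lambda}$. Proposition 4.3 thus yields
$$
\mu\{|\log r_{n+1}|>2\sigma R/n\}\le C_1\exp\big(2\sigma-\min(n,\sigma^2)/C_1\big).
$$
By (4.8), the set on the left is empty unless $\sigma^2\le C_3^2\kappa\le C_3^2n$. Its measure is therefore at most $C_4e^{-\sigma^2/C_4}$, and after increasing $C_4$ this holds for all $\sigma>0$.

Integrating this tail bound gives (4.6), and (4.8) gives (4.5), once we shift the index and choose $C$ large enough. If $n\ge C\kappa^{3/2}$, then $|\log r_n|\le1$. Hence $|\mu_n-\mu|\le2|\log r_n|\,\mu$ pointwise, which proves (4.7). The last assertion follows by symmetry. ∎

The factor $\sqrt\kappa$ disappears if the marginal has slightly more than finite entropy.

**Corollary 4.5.** *Suppose that $\Lambda=\int\log^+\mu\,\sqrt{\log(e+\log^+\mu)}\,\mathrm d\mu$ is finite. Then, for $n\ge C\kappa^{3/2}$,*
$$
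\|\mu_n-\mu\|_{\Phi_{\log}}\le4C(4+\Lambda)\,\frac\kappa n .
$$

*Proof.* Let $\xi=n|r_n-1|/(4C\kappa)$. Theorem 4.4 gives $\int e^{4\xi^2}\mathrm d\mu\le2$. For $l\ge0$ we have $\xi l\le l\sqrt{\log(e+l)}+\xi e^{\xi^2}$, as one sees by distinguishing whether $\xi^2\le\log(e+l)$. Hence
$$
\int\Phi_{\log}(\xi\mu)\,\mathrm dx_1\le\int\xi\log^+\xi\,\mathrm d\mu+\int\xi\log^+\mu\,\mathrm d\mu\le4+\Lambda .
$$
By convexity, $\|\xi\mu\|_{\Phi_{\log}}\le4+\Lambda$. ∎

**Remark 4.6.** Matrix scaling is the special case of locally constant data on finite unions of disjoint intervals. Consider a positive $m\times m$ matrix whose entries differ by a factor of at most $e^\kappa$, with uniform target marginals. By (4.6), after $n\ge C\kappa$ iterations, the logarithmic error of every row sum is at most $C\kappa\sqrt{\log(2m)}/n$. An estimate of the relative entropy alone would give a factor $\sqrt m$ in place of $\sqrt{\log(2m)}$.

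## 5 Lower bounds

We now show that the exponent $3/2$ is attained. In the example, $f_t$ is a front of height comparable to $\kappa$ that travels into an exponentially thin tail of the marginal. During $n$ iterations it covers a distance of order $\sqrt{\kappa n}$, while its width stays of order $\sqrt n$. It therefore passes a given point in about $n/\sqrt\kappa$ iterations, which forces increments of order $\kappa^{3/2}/n$.

**Theorem 5.1 (lower bound).** *Let $\kappa\ge10^6$, and let $n$ be an integer with $\kappa\le n\le e^{\kappa/100}$. There are a continuous cost $c:[0,1]^2\to[0,1]$ and a probability density $\mu$ on $[0,1]$ with $\|\mu\|_{\Phi_{\log}}=1$ such that, for $\gamma=1/\kappa$ and $\nu=b_0=1$,*
$$
\max\log r_n\ge10^{-5}\,\frac{\kappa^{3/2}}n\qquad\text{and}\qquad\|\mu_n-\mu\|_{\Phi_{\log}}\ge10^{-5}\,\frac{\kappa^{3/2}}n .
$$

We first work on a longer interval, whose points we denote by $x$ and $y$. Set
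$$
A=\frac\kappa{100},\qquad\beta=\sqrt{\frac An},\qquad\alpha=\frac A{100n},\qquad D=10\sqrt n .
$$
Then $\beta\le1$, $\alpha\le1/100$, $\alpha D^2=A$, and $D\le\beta n/10$. Let
$$
J=[0,10\beta n],\qquad J'=[2\beta n,9\beta n].
$$
With $\phi$ the standard Gaussian density, define on $J\times J$ the symmetric kernel
$$
K(x,y)=e^{-\beta(x+y)}\phi(x-y)+e^{-24A}.
$$
Further, let
$$
Z(x)=\int_JK(x,y)\,\mathrm dy,\qquad S_\pm h(x)=\pm\log\int_Je^{\pm h(y)}\frac{K(x,y)}{Z(x)}\,\mathrm dy .
$$
The maps $S_\pm$ preserve the bounds $0\le h\le A$, and $A-S_\pm h=S_\mp(A-h)$.

For Gaussian data, the Sinkhorn iteration is known to preserve quadratic potentials; see, for example, [1]. We use quadratics as barriers.

**Lemma 5.2.** *Define $\alpha'_\pm$ by $1/\alpha'_\pm=1/\alpha'\mp2$. Fix a sign, and suppose that $\alpha',\alpha'_\pm\in[\alpha/2,2\alpha]$. Let $E\ge0$, and let $\xi$ satisfy $[\xi+\beta-2D,\xi+\beta+2D]\subset J'$. If $h\in\mathcal C(J)$ satisfies $0\le h\le A$ and $h(x)\le\alpha'(x-\xi)^2+E$, then*
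$$
S_\pm h(x)\le\alpha'_\pm(x-\xi-\beta)^2+E+5\alpha\qquad\text{for all }x\in J .
$$

*Proof.* If $|x-\xi-\beta|>2D$, the right-hand side exceeds $A$. We may thus assume that $x\in J'$. Completing the square gives
$$
K(x,y)=e^{-2\beta x+\beta^2/2}\big(\phi(y-x+\beta)+\omega_x\big),\qquad0<\omega_x\le e^{-4A},
$$
because $2\beta x\le20A$.

The length of $J$ is $10\sqrt{An}\le e^A$, so the constant $\omega_x$ contributes mass at most $e^{-3A}$. The point $x-\beta$ has distance at least $\beta n\ge A$ from the complement of $J$. Hence the normal law $\mathcal N(x-\beta,1)$ gives this complement mass at most $2e^{-A^2/2}\le e^{-3A}$. It follows that the density $K(x,\cdot)/Z(x)$, extended by zero, is within $4e^{-3A}$ of the normal density in $L^1(\mathbb R)$.

Extend $h$ by zero outside $J$, which preserves its bounds. The largest and smallest values of $e^{\pm h}$ differ by a factor of at most $e^A$. Replacing $K(x,\cdot)/Z(x)$ by the normal density therefore changes $S_\pm h(x)$ by at most $4e^{-2A}\le\alpha$. Finally,
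$$
\pm\log\int_{\mathbb R}e^{\pm\alpha'(y-\xi)^2}\phi(y-x+\beta)\,\mathrm dy=\alpha'_\pm(x-\xi-\beta)^2\mp\tfrac12\log(1\mp2\alpha'),
$$
and the last term is at most $2\alpha'\le4\alpha$. ∎

*Proof of Theorem 5.1.* *Step 1: a traveling front.* Let $x_0=3\beta n$. Choose a continuous $h_0:J\to[0,A]$ that equals $A$ for $x\le x_0$ and vanishes for $x\ge x_0+D$. Put $h_{t+1}=S_+S_-h_t$. We claim that for $0\le t\le2n$,
$$
\begin{aligned}
h_t(x)&\le\alpha(x-x_0-2D-2\beta t)^2+10\alpha t,\\
A-h_t(x)&\le\alpha(x-x_0+D-2\beta t)^2+10\alpha t .
\end{aligned}\tag{5.1}
$$
For $t=0$, this follows from $\alpha D^2=A$.

Each induction step consists of two applications of Lemma 5.2. For the first inequality, the reciprocal coefficient passes from $1/\alpha$ to $1/\alpha+2$ and back. For the second, we use $A-h_{t+1}=S_-S_+(A-h_t)$, and it passes from $1/\alpha$ to $1/\alpha-2$ and back. All centers lie in $[3\beta n-D,7\beta n+2D]$, so their $2D$-neighborhoods lie in $J'$. This proves (5.1).

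Now let
$$
x_*=x_0+2D+2\beta(n+1),\qquad\tau=\Big\lceil\frac{3D}{2\beta}\Big\rceil\le\frac{16n}{\sqrt A}.
$$
Then $n+1+\tau\le2n$ and $|3D-2\beta\tau|\le2$. By (5.1), $h_{n+1}(x_*)\le A/5$ and $A-h_{n+1+\tau}(x_*)\le4\alpha+A/5$. Therefore
$$
h_{n+1+\tau}(x_*)-h_{n+1}(x_*)\ge A/2.\tag{5.2}
$$

*Step 2: a transport problem on $J$.* Let both marginals and the initial value $b_0$ equal $\tilde\mu=Z/\int_JZ$. Take the kernel
$$
\tilde k(x,y)=\frac{K(x,y)}{Z(x)Z(y)}\,e^{S_-h_0(y)} .
$$
Since $e^{-24A}\le K\le1$, we have $\operatorname{osc}\log\tilde k\le3\cdot24A+A\le\kappa$.

Substitution into the recursion of Section 2, using the symmetry of $K$, gives $T=S_+S_-$ and $f_0=h_1-\log\int_JZ$. Hence $f_t=h_{t+1}-\log\int_JZ$ for all $t$. The left-hand side of (5.2) thus equals $\sum_{t=n}^{n+\tau-1}\log r_t(x_*)$. By (2.1),
$$
\max\log r_n\ge\frac A{2\tau}\ge\frac{A^{3/2}}{32n}=\frac{\kappa^{3/2}}{32000\,n}.
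$$
By continuity, $\log r_n\ge10^{-5}\kappa^{3/2}/n$ on a nondegenerate closed interval $I$ in the interior of $J$. Let $m=\tilde\mu(I)\in(0,1)$.

*Step 3: placing the entropy on $I$.* Let $\mu$ be a step function on $[0,1]$ with three pieces. Their masses are those of $\tilde\mu$ to the left of $I$, on $I$, and to the right of $I$. The middle piece $I'$ has height $e^{1/m}$. The outer pieces have the common height $(1-m)/(1-me^{-1/m})<1$, so that the three lengths add up to one. Then
$$
\int_0^1\Phi_{\log}(\mu)\,\mathrm dx=\int_{I'}\Phi_{\log}(\mu)\,\mathrm dx=1,
$$
and hence $\|\mu\|_{\Phi_{\log}}=\|\mu\mathbb 1_{I'}\|_{\Phi_{\log}}=1$.

Let $\zeta_1,\zeta_2:[0,1]\to J$ be the increasing homeomorphisms that push $\mu$ and $\nu=1$, respectively, forward to $\tilde\mu$. Then $\zeta_1(I')=I$. Define
$$
c(x_1,x_2)=\frac1\kappa\Big(\max\log\tilde k-\log\tilde k\big(\zeta_1(x_1),\zeta_2(x_2)\big)\Big)\in[0,1].
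$$
When $b_0=\nu$, the recursion for $f_t$ involves only the kernel and integrals against the marginals. Multiplying the kernel by a constant does not affect $r_t$. The ratio $r_n$ of the new problem is therefore that of Step 2 composed with $\zeta_1$. This proves the first inequality. The second follows from
$$
|\mu_n-\mu|\ge(\log r_n)\,\mu\mathbb 1_{I'}\ge10^{-5}\frac{\kappa^{3/2}}n\,\mu\mathbb 1_{I'} .\qquad∎
$$

Let $N(\kappa,\varepsilon)$ be the least $N$ such that $\|\mu_n-\mu\|_{\Phi_{\log}}\le\varepsilon\|\mu\|_{\Phi_{\log}}$ for all $n\ge N$ and all data and initial values allowed in Theorem 4.4.

**Corollary 5.3.** *For all sufficiently large $\kappa$ and all $\varepsilon\in[e^{-\kappa/200},1]$,*
$$
\frac1{C_5}\,\frac{\kappa^{3/2}}\varepsilon\le N(\kappa,\varepsilon)\le C_5\,\frac{\kappa^{3/2}}\varepsilon .
$$

*Proof.* The upper bound follows from (4.7). For the lower bound, apply Theorem 5.1 with $n=\lfloor10^{-5}\kappa^{3/2}/(2\varepsilon)\rfloor$. This number lies in $[\kappa,e^{\kappa/100}]$ for large $\kappa$. ∎

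The same example shows that the square in the exponent of (4.6) is optimal.

**Corollary 5.4.** *Let $\Phi$ be a Young function and $L>0$. Suppose that*
$$
\int\Phi\Big(\frac{n|\log r_n|}{L\kappa}\Big)\mathrm d\mu\le1
$$
*for all data allowed in Theorem 4.4 and all $n\ge L\kappa$. Then there is $L'$ such that $\Phi(t)\le e^{L't^2}$ for all large $t$.*

*Proof.* Let $\kappa$ be large, $n=\lceil\kappa^{3/2}\rceil$, and $\lambda=10^{-6}$. Theorem 5.1, applied with $n+1$, gives data with $\max r_{n+1}\ge e^{2\lambda}$. Since $r_n\le e^{2\kappa}$ by Lemma 2.1, the estimates (2.1) and (2.2) imply
$$
\mu\{\log r_n>\lambda\}\ge\lambda e^{-4\kappa}.
$$
Thus $\Phi(\lambda\sqrt\kappa/L)\le e^{4\kappa}/\lambda$ for all large $\kappa$. ∎

Finally, no polynomial iteration bound holds for the plans themselves. To see this, we add one light row to an almost triangular $2\times2$ matrix. Slow Sinkhorn convergence for triangular matrices is classical; see [17].

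**Example 5.5.** Let $\kappa\ge5$, $\omega=e^{-\kappa/2}$, and $0<m<1$. Let $\Omega_2$ consist of two disjoint compact intervals $J_1,J_2$ of length $1/2$, with $\nu=b_0=1$. Let $\Omega_1$ consist of three disjoint compact intervals $I_1,I_2,I_3$ of lengths $1/2$, $1/2$, and $me^{-1/m}$. Put $\mu=1-m$ on $I_1\cup I_2$ and $\mu=e^{1/m}$ on $I_3$, so that $\|\mu\|_{\Phi_{\log}}=1$. Let $k=1$ on $\Omega_1\times J_2$, and let $k$ equal $1,\omega^2,\omega$ on $I_1\times J_1$, $I_2\times J_1$, $I_3\times J_1$, respectively.

Let $t_n$ be the value of $b_n$ on $J_1$ divided by its value on $J_2$. Then $t_0=1$ and
$$
t_{n+1}=t_n\frac{1-F(t_n)}{F(t_n)},\qquad F(t)=\frac{1-m}2\Big(\frac t{1+t}+\frac{\omega^2t}{1+\omega^2t}\Big)+m\frac{\omega t}{1+\omega t}.
$$
The function $F$ is strictly increasing, and $F(1/\omega)=1/2$. So the solution corresponds to $t=1/\omega$, and $\bar\pi=\mu$ on $I_3\times J_1$.

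For $m=0$, the recursion gives $t_{n+1}\le t_n+2$. By continuity, we can choose $m>0$ such that $t_n\le2n+2\le1/(3\omega)$ for all $n\le1/(12\omega)$. On $I_3\times J_1$ we then have $a_nb_nk=2\mu\,\omega t_n/(1+\omega t_n)\le\mu/2$. Hence
$$
\|a_nb_nk-\bar\pi\|_{\Phi_{\log}}\ge\tfrac12\|\mu\mathbb 1_{I_3\times J_1}\|_{\Phi_{\log}}\ge\tfrac14\qquad\text{for all }n\le e^{\kappa/2}/12 .
$$

## 6 Conclusion

For continuous costs and marginals of finite entropy, the worst-case number of Sinkhorn iterations that guarantees a relative marginal error $\varepsilon$ in $L\log L$ is of order $\kappa^{3/2}/\varepsilon$, provided that $\kappa$ is large and $e^{-\kappa/200}\le\varepsilon\le1$. Some restriction on $\varepsilon$ is necessary, because linear convergence in Hilbert's metric eventually takes over. The factor $\sqrt\kappa$ lost in comparison with $L^1$ comes from sets of exponentially small mass. A slightly stronger integrability bound on the marginal removes it from the rate.

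The costs in Theorem 5.1 depend on $\kappa$ and $n$, and we have not controlled their modulus of continuity. It remains open whether the exponent $3/2$ can occur for a fixed smooth cost such as the squared distance. We have also not determined the worst-case behavior of the dual variables of [6] in the norm of $L_{\exp}$.
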